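\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\vt}{\vartheta}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{On estimating relative causal effects and an unknown link\\
from before--after binary outcomes\\ in two-arm experiments with non-compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Causal effects on a binary response recorded before and after treatment are usually defined on the logit scale. We leave the scale unknown. We assume that, given covariates, control and treatment each shift the risk of compliers by a constant on some common scale, the second shift being non-zero. The ratio $\rho$ of the shifts is then a rotation number. When the baseline risks fill an interval, we find exactly how long it must be for $\rho$ to be identified. Under smoothness and range conditions, we construct an estimator of $\rho$ that is uniformly $\sqrt n$-consistent, although the link may be unidentified. With somewhat more smoothness of the baseline risk, the same procedure attains the minimax risk for a link with $s\ge3$ derivatives. For each $\rho$ in the interior of the model, this risk has exact order
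\[
1\big/\min_{m\ge1}\{m^s+\sqrt n\,{\rm dist}(m\rho,\mathbb Z)\}.
\]
A corrected estimator of $\rho$ is regular and asymptotically normal whenever $\rho$ is irrational, whereas no regular estimator exists at interior points where $\rho$ is rational. If each response is replicated $T$ times, the covariates may be unobserved, at the price of an additional error of order at most $T^{-1/2}$.
\end{abstract}

\section{Introduction}

Binary responses recorded on the same subjects before and after an intervention are often analysed by conditional logistic regression. Bartolucci \cite{B07} examined this method in two-arm experiments with non-compliance, with a trial on breast self examination as the leading example; see also \cite{BF12}. In his model, control and treatment each add a constant to the logit of the baseline risk of a complier, and the causal effect is the difference between the two constants. The baseline risk needs no model, but the logit scale has to be taken on trust. With two occasions, bounded regressors and unrestricted subject effects, no other link guarantees point identification \cite{Ch10}, although some become available with more occasions \cite{DDM}. With an unknown link, one usually relies on a regressor with large support \cite{Ma87} or computes an identified set \cite{BLM}.

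The aim of this paper is to establish what such an experiment reveals when the scale is left unspecified. We suppose that the risks of compliers given the covariates are additive on {\em some} scale, and we give the baseline risk no parametric form. The two shifts then have no natural unit, but their ratio $\rho$ is meaningful: $1-\rho$ is the share of the change in treated compliers that is due to treatment rather than control. The design supplies two increasing maps, which send the baseline risk to the risk under control and to the risk under treatment. These maps commute, and $\rho$ is the rotation number of the first relative to the second.

We first find the exact range of baseline risks needed to identify $\rho$. Given enough range, the link is identified if and only if $\rho$ is irrational. This suggests an unstable statistical problem, and our main results show that the instability affects the link but not the rate for $\rho$. Under the smoothness and range conditions of Section 4, $\rho$ is estimated at rate $n^{-1/2}$ uniformly over the model. Under a slightly stronger condition on the baseline risk, we obtain the minimax risk for the link up to constants, for each sample size and each interior value of $\rho$, and one estimator attains it without knowing $\rho$. Finally, at interior points of the model, a regular estimator of $\rho$ exists exactly when $\rho$ is irrational.

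The model is a transformed additive model in which one component takes only three values. Existing methods recover the link and the components when at least two components vary continuously \cite{Ho01,HM07,JLL10}, or estimate discrete effects when the continuous covariates enter through a linear index \cite{HH96}. Neither condition holds here. The ideas behind our identification result are older. Transformations that make several curves parallel were studied by \cite{Le70}, irrational rotations were used for identification with discrete instruments by \cite{DF15}, and monotone maps between occasions underlie \cite{AI06}. Our threshold is a version of the periodicity theorem of \cite{FW65}. Diophantine approximation governs minimax rates in boxcar deconvolution \cite{JR04}, a linear problem with a known irrational parameter. In our problem the parameter is unknown, it may be rational, and the Fourier basis itself depends on the unknown link. We know of no earlier estimation theory for this situation.

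Section 2 presents the causal model and Section 3 treats identification. The estimator and its properties are given in Section 4. Section 5 deals with unobserved covariates, Section 6 discusses limitations, and the longer proofs are in the Appendix.

\section{The causal model}

For each of $n$ independent and identically distributed subjects we observe covariates $V$, a pre-treatment response $Y_1$, the assigned arm $Z$, the treatment received $X$ and a post-treatment response $Y_2$. All but $V$ are binary. Let $X^{(z)}$ and $Y_2^{(x)}$ be the potential treatments and responses. A subject is a {\em complier} if $C=X^{(1)}-X^{(0)}$ equals 1 \cite{AIR96}. The three risks of compliers are
\[
p_0(v)=\Pr(Y_1=1\mid v,C=1),\qquad p_{x+1}(v)=\Pr(Y_2^{(x)}=1\mid v,C=1),\quad x=0,1,
\]
and we take them to be bounded away from 0 and 1. We make three assumptions.
\begin{itemize}
\item[A1:] $Z$ is independent of $(X^{(0)},X^{(1)},Y_1,Y_2^{(0)},Y_2^{(1)})$ given $V$, and $r(v)=\Pr(Z=1\mid v)\in(0,1)$ is known;
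\item[A2:] $X=X^{(Z)}$, $Y_2=Y_2^{(X)}$, $X^{(0)}\le X^{(1)}$ and $\tau(v)=\Pr(C=1\mid v)>0$;
\item[A3:] for an unknown continuous and strictly increasing link $\La$ and an unknown $\rho\in\mathbb R$,
\begin{equation}
\La\{p_j(v)\}=\la(v)+\theta_j,\qquad(\theta_0,\theta_1,\theta_2)=(0,\rho,1).\label{model}
\end{equation}
\end{itemize}

Assumptions A1 and A2 express randomization, the exclusion restriction and the absence of defiers. Non-compliance may occur in both arms, and the responses of non-compliers are not modelled. In A3 we have $\la=\La\circ p_0$, and $\theta_2=1$ fixes the unit of the scale. This normalization requires a non-zero change in treated compliers; if the change is negative, success and failure are interchanged. Only the values of $\La$ at attained risks matter, so we regard $\La$ as an increasing homeomorphism of $\mathbb R$.

To relate A3 to \cite{B07}, recall that in the version of that model with constant effects the latent logit of a complier is raised by $\alpha_1+\beta$ under control and by $\alpha_2$ under treatment. Suppose that $\alpha_2>0$ and that, among compliers, the latent logit is $\mu(V)+\varepsilon$ with $\varepsilon$ independent of $V$. Then A3 holds with
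\[
\La=H^{-1}/\alpha_2,\qquad H(t)=E\,{\rm expit}(t+\varepsilon),\qquad\rho=(\alpha_1+\beta)/\alpha_2 .
\]
Thus $1-\rho$ is the subject-specific causal effect $\alpha_2-\alpha_1-\beta$ in units of $\alpha_2$. The same is true for any law of $\varepsilon$, with expit replaced by any continuous and strictly increasing distribution function, and without local independence of the responses. Independence of $\varepsilon$ and $V$ is not assumed in \cite{B07}; Section 5 removes it by means of replication.

Compliers are isolated by the weighting device of \cite{Ab03}. Put $W=Z/r(V)-(1-Z)/\{1-r(V)\}$ and, for trial risk functions $\tilde p_j$, define
\[
R_0=WX(Y_1-\tilde p_0),\qquad R_1=W(X-1)(Y_2-\tilde p_1),\qquad R_2=WX(Y_2-\tilde p_2).
\]
Here and below the argument $V$ is often omitted. The contributions of non-compliers cancel between the arms, so that
\begin{equation}
E(WX\mid V)=\tau,\qquad E(R_j\mid V)=\tau\,(p_j-\tilde p_j).\label{moment}
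\end{equation}

\section{Identification with an unknown link}

By (\ref{moment}), the observable law determines the three risks. They satisfy $p_j=\phi_j\circ p_0$, where $\phi_j=\La^{-1}(\La+\theta_j)$. Identifying each $x$ with $\phi_2(x)$ turns the line into a circle, on which $\phi_1$ has rotation number $\rho$ modulo 1. The data reveal these maps only at attained baseline risks.

A pair $(\tilde\La,\tilde\rho)$ is compatible with the observable law exactly when it satisfies A3 with the same risks. To compare it with the true pair, write $(\tilde\theta_0,\tilde\theta_1,\tilde\theta_2)=(0,\tilde\rho,1)$ and
\begin{equation}
k(u)=\tilde\La\{\La^{-1}(u)\}-u,\qquad e_j(u)=k(u+\theta_j)-k(u)-(\tilde\theta_j-\theta_j),\quad j=1,2.\label{ke}
\end{equation}
Compatibility means that $e_1=e_2=0$ on the support of $\la(V)$. Let $D=\max(1,\rho)-\min(0,\rho)$ be the spread of the three shifts. Let $q$ be the denominator of $\rho$ in lowest terms, with $1/q=0$ for irrational $\rho$.

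\begin{theorem}\label{t1}
Assume A1--A3, and let the support of $\la(V)$ be a compact interval of length $L$.
\begin{itemize}
\item[(a)] The ratio $\rho$ is identified if and only if $L\ge D-1/q$.
\item[(b)] If $L\ge D$, the link is identified on the attained risks, up to an additive constant, if and only if $\rho$ is irrational.
\end{itemize}
\end{theorem}

\begin{proof}
The order of the shifts is that of the risks, so it is identified. Relabel the risks so that $p_0$ is the smallest and $p_2$ the largest, and divide $\La$ by $D$. Given the order, this replaces $\rho$ by a one-to-one function of it, $L$ by $L/D$ and $1/q$ by $1/(qD)$. We may therefore take $0\le\rho\le1$, $D=1$ and support $[0,L]$. The condition $e_2=0$ says that $k$ agrees on $[0,L+1]$ with a continuous function on the circle $\mathbb R/\mathbb Z$. The condition $e_1=0$ says that
\begin{equation}
k(u+\rho)-k(u)=\tilde\rho-\rho,\qquad0\le u\le L.\label{cohom}
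\end{equation}

Let $L\ge1-1/q$. For irrational $\rho$, integrate (\ref{cohom}) over $[0,1]$. For rational $\rho$, sum it over $u=0,1/q,\ldots,(q-1)/q$. In both cases $\tilde\rho=\rho$.

Let $L<1-1/q$. The open arc $A=(L,1)$ is longer than $1/q$, so finitely many of the arcs $A+l\rho$, $l\ge0$, cover the circle. Take a smooth partition of unity $(f_l)$ subordinate to them and put $k_0(u)=-\sum_l\sum_{0\le i<l}f_l(u+i\rho)$. Then
\[
k_0(u+\rho)-k_0(u)=1-\sum_lf_l(u+l\rho),
\]
which equals 1 outside $A$. For small $t$, the function $\La+tk_0\circ\La$ is strictly increasing and is compatible with the ratio $\rho+t$. This proves (a).

If $L\ge1$, then $\tilde\rho=\rho$, and (\ref{cohom}) says that $k$ is invariant under rotation by $\rho$. For irrational $\rho$ the orbits are dense and $k$ is constant. For rational $\rho$, any small multiple of $\sin(2\pi qu)$ is a solution.
\end{proof}

\section{Minimum distance estimator}

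Fix an integer $s\ge3$, constants $M>2$ and $\gamma\in(0,2)$, an interval $I=[x_*,x^*]\subset(0,1)$ and a class $\cP$ of functions of $v$ with values in $[0,1]$. A {\em structure} is a law satisfying A1--A3, together with its link and ratio. Let $\cM$ be the set of structures such that:
\begin{itemize}
\item[B1:] $r$, $1-r$ and $\tau$ are at least $1/M$;
\item[B2:] $p_0\in\cP$, and the covering numbers of $\cP$ satisfy $\log N(\epsilon,\cP,\|\cdot\|_\infty)\le M\epsilon^{-\gamma}$ for all $\epsilon>0$;
\item[B3:] $\La$ lies in the class $\cL$ of $C^s$ functions on $\mathbb R$ with $\La(x_*)=0$, $\La'\ge1/M$ and $|\La^{(l)}|\le M$ for $1\le l\le s$;
\item[B4:] on $I$, the measure $\Pr\{C=1,\,p_0(V)\in\cdot\}$ has a density $g\ge1/M$ with $\|g\|_{C^2(I)}\le M$, and $\La(x^*)\ge D+1/M$.
\end{itemize}

For $V\in[0,1]^d$, condition B2 admits H\"older balls of any smoothness above $d/2$. The usual links satisfy B3 for large $M$, once centred and modified outside the range of the risks. Condition B4 is a quantitative form of $L>D$. The compliance probability $\tau$ need not be smooth and is not modelled.

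A structure in $\cM$ is {\em interior} if B3 and B4 hold with $M/2$ in place of $M$, and each of the eight values of $(Y_1,Y_2^{(0)},Y_2^{(1)})$ has probability at least $1/M$ given $V$ and $C=1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $M$, $s$ and $\gamma$.

\subsection{The estimator}

A {\em candidate} is a triple $\tilde\vt=(\tilde p_0,\tilde\La,\tilde\rho)\in\cP\times\cL\times[-M,M]$. It determines maps $\tilde\phi_j$, risks $\tilde p_j=\tilde\phi_j\circ\tilde p_0$ and residuals $R_j(\tilde\vt)$. The true triple $\vt$ is a candidate.

The construction rests on one identity. Put $J=\La(I)=[0,\La(x^*)]$ and $\chi_m(u)=\exp(2\pi imu)$. Fix a smooth non-decreasing function $\Psi$ that is 0 below $1/(3M)$ and 1 above $2/(3M)$. With $\Psi_\rho(u)=\Psi\{u+\min(0,\rho)\}$, define
\[
w_1(u)=\Psi_\rho(u)-\Psi_\rho(u-1),\qquad w_2(u)=\Psi_\rho(u)-\Psi_\rho(u-\rho).
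\]
By B4, both functions are supported in the interior of $J$. Moreover, $\sum_{l\in\mathbb Z}w_1(u+l)=1$.

\begin{lemma}\label{l1}
For any candidate and any integer $m$, let $c_m=\int w_1k\chi_m$, with $k$ and $e_j$ as in (\ref{ke}). Then
\begin{equation}
(\tilde\rho-\rho)1\{m=0\}+\{\chi_m(\rho)-1\}c_m=\int\chi_m\{w_2e_2-\chi_m(\rho)w_1e_1\}.\label{key}
\end{equation}
\end{lemma}

\begin{proof}
By definition, $w_1(u-\rho)-w_1(u)=w_2(u-1)-w_2(u)$. Hence, for every continuous $f$,
\[
\int w_1(u)\{f(u+\rho)-f(u)\}\,du=\int w_2(u)\{f(u+1)-f(u)\}\,du .
\]
Take $f=k\chi_m$, substitute (\ref{ke}) and use $\int w_1\chi_m=1\{m=0\}$.
\end{proof}

The functions $e_j$ measure lack of fit. For $m=0$, the lemma writes the error in $\rho$ as a smooth average of the lack of fit, however wrong the link may be. For $m\ne0$, it gives the Fourier coefficients of the error in the link, after division by the possibly small number $\chi_m(\rho)-1$. The criterion must therefore control smooth averages of the residuals, and control most tightly the frequencies with the smallest divisors.

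Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. For integers $m\ge1$, and suppressing the dependence on $n$, put
\[
Q_m(\rho)=m^s+\sqrt n\,\langle m\rho\rangle,\qquad Q(\rho)=\min_{m\ge1}Q_m(\rho),
\]
\[
K(\rho)=\lfloor\{Q(\rho)/2\}^{1/s}\rfloor,\qquad\omega_m(\rho)=\{Q_m(\rho)/Q(\rho)\}^{1/4},\qquad\omega_0=1 .
\]
Let $\|h\|_L$ be the supremum of $|h|$ plus its Lipschitz constant, and let $\cH$ be the set of complex functions on $[0,1]$ with $\|h\|_L\le1$. Let $\Pn$ denote the sample mean, $\|f\|_n^2=\Pn f^2$ and $\eta=1-\gamma/2$. The criterion is
\begin{align}
S_n(\tilde\vt)={}&\max_{0\le j\le2}\ \max_{0\le m\le K(\tilde\rho)}\ \sup_{h,p}\
\frac{\big|\Pn\big[R_j(\tilde\vt)\,h(p)\,\chi_m\{\tilde\La(p)\}\big]\big|}{\omega_m(\tilde\rho)}\nonumber\\
&+\sup_{p\in\cP}\frac{\big|\Pn\big[R_0(\tilde\vt)(p-\tilde p_0)\big]\big|}{\|p-\tilde p_0\|_n^{\eta/2}},\label{crit}
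\end{align}
with $0/0=0$. The first supremum is over $h\in\cH$ and over those $p\in\cP$ for which $m\|p-\tilde p_0\|_n^\eta\le1$. The estimator $\hat\vt=(\hat p_0,\hat\La,\hat\rho)$ is any candidate with $S_n(\hat\vt)\le\inf S_n+n^{-1/2}$. Expectations are outer expectations wherever measurability is in doubt.

\subsection{Properties of the estimator}

\subsubsection{Finite-sample properties}

Since the origin of the scale is arbitrary, we measure the error in the link by $d(\tilde\La,\La)=\min_c\int_I|\tilde\La-\La-c|$.

\begin{theorem}\label{t2}
The following statements hold for every $n$.
\begin{itemize}
\item[(a)] At every structure in $\cM$, $E(\hat\rho-\rho)^2\lesssim1/n$.
\item[(b)] If $\gamma\le2-4/(s+1)$, then at every structure in $\cM$, $E\,d(\hat\La,\La)\lesssim1/Q(\rho)$.
\item[(c)] For every interior structure there is a second structure in $\cM$, with the same $p_0$ and $\rho$, such that any estimator of the link has expected loss $\gtrsim1/Q(\rho)$ at one of the two. There is also a second structure, with the same $p_0$ and $\La$, such that any estimator of $\rho$ has mean squared error $\gtrsim1/n$ at one of the two.
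\end{itemize}
\end{theorem}

The proof is in Appendix A2. The condition in (b) always holds if $\gamma\le1$. Under that condition, $1/Q(\rho)$ is the exact order of the minimax risk over the structures with ratio $\rho$, provided one of them is interior. Knowing $\rho$ and $p_0$ would not improve this order.

Dirichlet's approximation theorem gives, for every $\rho$,
\begin{equation}
1\le Q(\rho)\lesssim n^{s/(2s+2)}.\label{dir}
\end{equation}
The link can therefore never be estimated at the usual rate $n^{-s/(2s+1)}$. If $\inf_mm^\nu\langle m\rho\rangle>0$, the risk is $O(n^{-s/(2s+2\nu)})$. Hence it has order $n^{-s/(2s+2)}$ for quadratic irrationals, and equals $n^{-s/(2s+2)+o(1)}$ for almost every $\rho$. For rational $\rho$ it levels off at order $q^{-s}$. At a given sample size, what matters is how close $\rho$ is to fractions with small denominators. None of this affects the bound in (a).

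\subsubsection{Asymptotic properties}

A normal limit is obtained by a one-step correction. For a function $w$ supported in $J$, put $\bar w=(w\circ\La)\La'/g$ on $I$ and $\bar w=0$ elsewhere. Define
\[
h_0=(\bar w_2-\bar w_1)\La',\qquad h_1=\bar w_1\,(\La'\circ\phi_1),\qquad h_2=-\bar w_2\,(\La'\circ\phi_2),
\]
and $\varphi=\sum_{j=0}^2h_j(p_0)R_j(\vt)$. The correction takes two steps.
\begin{enumerate}
\item {\em Estimation of $g$.} Among the functions $\tilde g$ satisfying the bounds on $g$ in B4, let $\hat g$ minimize, to within $1/n$, the supremum of $|\Pn[WXh(\hat p_0)]-\int_Ih\tilde g|$ over those $h\in\cH$ that vanish outside $I$.
\item {\em Correction of $\hat\rho$.} Obtain $\hat h_j$ and $\hat\varphi$ by substituting $(\hat\vt,\hat g)$ for $(\vt,g)$, and put $\hat\rho_c=\hat\rho+\Pn\hat\varphi$.
\end{enumerate}

An estimator is {\em regular} at an observable law $P$ if $\sqrt n$ times its error has the same limit law along all sequences $P_n$ of observable laws from $\cM$ such that $\sqrt n(\sqrt{dP_n}-\sqrt{dP})\to\frac12\dot\ell\sqrt{dP}$ in $L^2$ for some score $\dot\ell$.

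\begin{theorem}\label{t3}
\mbox{}
\begin{itemize}
\item[(a)] At every structure in $\cM$ with irrational $\rho$,
\[
\sqrt n(\hat\rho_c-\rho)=\sqrt n\,\Pn\varphi+o_p(1)\stackrel{d}{\to}N(0,E\varphi^2).
\]
Moreover, $\Pn\hat\varphi^2\to E\varphi^2$ in probability, and $\hat\rho_c$ is regular.
\item[(b)] At an interior structure with rational $\rho$, no estimator of $\rho$ is regular.
\end{itemize}
\end{theorem}

The proof is in Appendix A3. Part (a) needs no Diophantine condition, so it holds even when the link is estimated very slowly. Part (b) includes the hypothesis of no causal effect, $\rho=1$. At a rational value many links give the same observable law, and the local change in $\rho$ is a harmonic mean of the perturbation rather than a linear functional of it. That such non-linearity excludes regular estimation is a known principle \cite{vdV91,HP12}.

\section{Dealing with unobserved covariates}

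Suppose now that A3 holds for the risks $p_j(U,V)$ given an unobservable $U$, whose dependence on $V$ and on compliance is arbitrary, as in \cite{B07}. Let each response be measured $T$ times, and let $Y_1$ and $Y_2^{(x)}$ denote the averages. For a complier, the $T$ measurements of a response are independent given $(U,V)$, with success probability equal to the corresponding $p_j(U,V)$. Put $W_1=W(X-1)$ and $W_2=WX$. Let $(\check\La,\check\rho)\in\cL\times[-M,M]$ minimize, to within $n^{-1/2}$,
\[
\max_{j=1,2}\ \sup_h\big|\Pn\big[W_jh(Y_2)-WXh\{\tilde\phi_j(Y_1)\}\big]\big|,
\]
where $h$ ranges over the real 1-Lipschitz functions on $\mathbb R$ with $h(0)=0$.

\begin{theorem}\label{t4}
In this setting assume A1, A2, B1 and B3, and let $\La(x^*)\ge D+1/M$. Suppose that the measure $G=\Pr\{C=1,\,p_0(U,V)\in\cdot\}$ is at least $1/M$ times Lebesgue measure on $I$. Then $E|\check\rho-\rho|\lesssim n^{-1/2}+T^{-1/2}$.
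\end{theorem}

\begin{proof}
The weights isolate compliers as in (\ref{moment}), and each average differs from its risk by at most $T^{-1/2}$ in mean. The term in square brackets therefore has expectation
\[
\int(h\circ\phi_j-h\circ\tilde\phi_j)\,dG+O(T^{-1/2}),
\]
uniformly in $h$ and in the candidate. On $[0,1]$ the functions $h$ and $h\circ\tilde\phi_j$ lie in a fixed Lipschitz ball, so the largest sampling error has expectation $\lesssim n^{-1/2}$.

Both $\phi_j$ and $\tilde\phi_j$ are increasing. By Kantorovich duality and the optimality of the monotone coupling, the supremum of the integral over $h$ is $\int|\phi_j-\tilde\phi_j|\,dG$. This is zero at the truth, so $E\int|\phi_j-\check\phi_j|\,dG\lesssim n^{-1/2}+T^{-1/2}$. Finally, $e_j\circ\La=\check\La\circ\phi_j-\check\La\circ\check\phi_j$, whence $\int_J|e_j|\lesssim\int|\phi_j-\check\phi_j|\,dG$. Now apply (\ref{key}) with $m=0$.
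\end{proof}

No observed covariate is needed in this theorem, because the latent heterogeneity supplies the range of baseline risks.

\section{Discussion}

A two-arm experiment with a pre-treatment response contains two effects relative to baseline, and each can serve as the unit for the other. If the effects are additive on some smooth scale and the baseline risks vary enough, their ratio can be estimated at the parametric rate without knowing that scale. The scale itself is harder to learn, and Theorem \ref{t2} gives the exact order of the difficulty.

The results have limits. Additivity remains an assumption, and with a single response at each occasion it must hold given the observed covariates. The baseline index must range over an interval longer than the spread of the effects, a requirement that Theorem \ref{t1} shows to be essentially unavoidable for irrational $\rho$. The estimator uses $M$, $s$, $\gamma$, $I$ and $\cP$ as known inputs and solves a non-convex problem, for which we give no algorithm or numerical study. We do not claim that $E\varphi^2$ is the smallest possible variance, or that the term $T^{-1/2}$ in Theorem \ref{t4} is optimal. The normal approximation of Theorem \ref{t3} is pointwise and should not be relied upon near simple fractions.

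\section*{Appendix}

Inside $E[\cdot]$, a random candidate is held fixed and the expectation is over a new observation. We write $\Gn=\sqrt n(\Pn-E)$. By B3, $k(0)=0$ and the derivatives of $k$ of orders $1,\ldots,s$ are $\lesssim1$ in absolute value. Also $\|\tilde\phi_j\|_L\lesssim1$ on $[0,1]$, and $J$ has length between 1 and $M$.

\subsection*{A1: Linearization of the lack of fit}

For a candidate $\tilde\vt$, put $\Delta_j=p_j-\tilde p_j$ and
\[
\Gamma(\tilde\vt)=\max_j\sup_{h\in\cH,\,p\in\cP}|E[\tau\Delta_jh(p)]| .
\]
Since $\Delta_j=\phi_j(p_0)-\tilde\phi_j(\tilde p_0)$ is a difference of bounded multiples of test functions, and $\tau\ge1/M$,
\begin{equation}
E[\Delta_j^2]\lesssim\Gamma(\tilde\vt).\label{ltwo}
\end{equation}
From (\ref{model}) and (\ref{ke}),
\[
e_j(\la)=\{\tilde\La(p_j)-\tilde\La(\tilde p_j)\}-\{\tilde\La(p_0)-\tilde\La(\tilde p_0)\}.
\]
For bounded $w$ supported in $J$, the substitution $u=\La(x)$ gives $\int we_j=E[\tau\bar w(p_0)e_j(\la)]$. Expanding $\tilde\La$ about the true risks, we obtain
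\begin{equation}
\Big|\int we_j-E\big[\tau\bar w(p_0)\{\tilde\La'(p_j)\Delta_j-\tilde\La'(p_0)\Delta_0\}\big]\Big|
\lesssim E\big[\tau|\bar w(p_0)|(\Delta_j^2+\Delta_0^2)\big].\label{lin}
\end{equation}
If $w$ is also Lipschitz on $\mathbb R$, then $\|\bar w\,(\tilde\La'\circ\phi_j)\|_L\lesssim\|w\|_L$ for $j=0,1,2$. Combining (\ref{ltwo}), (\ref{lin}) and the case $m=0$ of (\ref{key}) yields
\begin{equation}
\Big|\int we_j\Big|\lesssim\|w\|_L\,\Gamma(\tilde\vt),\qquad|\tilde\rho-\rho|\lesssim\Gamma(\tilde\vt).\label{weak}
\end{equation}

\subsection*{A2: Proof of Theorem \ref{t2}}

The quantities $Q_m$, $Q$, $K$ and $\omega_m$ are evaluated at the true $\rho$ unless stated otherwise.

\paragraph{Small divisors.}
For $1\le m\le K$ we have $m^s\le Q/2$, and so
\begin{equation}
\sqrt n\,\langle m\rho\rangle\ge Q_m/2=Q\omega_m^4/2\ge Q/2.\label{div}
\end{equation}
The points $m\rho$, $0\le m\le K$, are therefore $Q/(2\sqrt n)$-separated modulo 1. At most $4t$ of the indices $1\le m\le K$ can have $Q_m\le tQ$. Thus the $l$th smallest value of $\omega_m^4$ is at least $l/4$, and
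\begin{equation}
\sum_{m=0}^K\omega_m^{-6}\lesssim1.\label{sum}
\end{equation}

\paragraph{Sampling errors.}
Define
\[
\xi=1+\sqrt nS_n(\vt)+\max_{j,\,0\le m\le K}\ \sup_{\tilde\vt,\,h\in\cH,\,p\in\cP}\frac{|\Gn[R_j(\tilde\vt)h(p)\chi_m(\la)]|}{\omega_m}+\sup_{p\in\cP}|\Gn(p-p_0)^2| .
\]
We claim that each moment of $\xi$ is bounded uniformly over $n$ and $\cM$. We use Dudley's bound \cite[Sections 2.2--2.3]{VW96}: for independent, bounded and centred multipliers, every $L^b$ norm of the supremum of the normalized multiplier process is at most a constant, depending on $b$ and on the bound, times the radius plus the entropy integral of the index class in $\|\cdot\|_n$.

Given the covariates, the residuals $R_j(\vt)$ are such multipliers. The entropy integral of $\cH$ is $\lesssim1$, and that of a subset of $\cP$ of radius $\delta\le1$ is $\lesssim\delta^\eta$. For $m\ge1$, the function $h(p)\chi_m\{\La(p)\}$ has Lipschitz constant $\lesssim m$ in $p$, while (\ref{crit}) confines $p$ to a ball with $\delta^\eta=1/m$. Hence, for every $m\ge0$, the supremum of the numerator in the first term of $\sqrt nS_n(\vt)$ has moments bounded independently of $m$. For $b\ge6$, bound the $b$th power of the maximum over $m$ by the sum of the $b$th powers, and use (\ref{sum}).

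In the second term of $\sqrt nS_n(\vt)$, the shell $2^{-l-1}<\|p-p_0\|_n\le2^{-l}$ contributes $O(2^{-l\eta/2})$ in $L^b$, which is summable over $l\ge0$. The remaining terms of $\xi$ involve bounded classes with sup-norm entropy $\lesssim\epsilon^{-\gamma}+\epsilon^{-1}$, and the fixed factor $\chi_m(\la)$ does not change this entropy. Symmetrization and (\ref{sum}) complete the proof of the claim.

\paragraph{Part (a).}
We have $S_n(\hat\vt)\le\xi n^{-1/2}$. The terms with $m=0$, together with (\ref{moment}), give
\begin{equation}
\Gamma(\hat\vt)\le2\xi n^{-1/2}.\label{gam}
\end{equation}
By (\ref{weak}), $\sqrt n|\hat\rho-\rho|\lesssim\xi$, which proves (a). By (\ref{ltwo}) and the last term of $\xi$, we also have $\|\hat p_0-p_0\|_n^2\lesssim\xi n^{-1/2}$.

\paragraph{Part (b).}
Let $k$, $e_j$, $c_m$ and $\Delta_j$ refer to $\hat\vt$, and put $\zeta=\min_c\int_J|k-c|$. Then $d(\hat\La,\La)\lesssim\zeta\lesssim1$. We begin with two interpolation bounds:
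\begin{equation}
\sup_J|k'|\lesssim\zeta^{1/2},\qquad\int_J|e_2|\lesssim\xi/Q.\label{interp}
\end{equation}
For the first, compare $k-c$ with its quadratic Taylor polynomial on a subinterval of $J$ of length $\ell\le1$. Equivalence of norms on quadratics gives $|k'|\lesssim\ell^2+\zeta/\ell^2$ there, and we take $\ell$ of order $\zeta^{1/4}$.

For the second, divide $J$ into intervals of equal length $\ell$. On each, $e_2$ is within $O(\ell^s)$ of a polynomial $\Pi$ of degree less than $s$. With $t\in[0,1]$ the relative position in the interval, set $w=t(1-t)\Pi/\sup|\Pi|$ there, or $w=0$ if $\Pi=0$. Equivalence of norms gives $\int w\Pi\gtrsim\int|\Pi|$ on each interval. The resulting function on $\mathbb R$ satisfies $|w|\le1$ and $\|w\|_L\lesssim1/\ell$. By (\ref{weak}) and (\ref{gam}),
\[
\int_J|e_2|\lesssim\ell^s+\xi n^{-1/2}/\ell .
\]
Take $\ell$ of order $n^{-1/(2s+2)}$ and use (\ref{dir}). This proves (\ref{interp}).

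Next we show that the criterion tests the true frequencies. Put $a=1+\sqrt n|\hat\rho-\rho|\lesssim\xi$. Since $|Q_m(\hat\rho)-Q_m(\rho)|\le(a-1)m$, and both quantities are at least $m$, their ratio lies in $[1/a,a]$. Hence $Q(\hat\rho)\ge Q/a$ and $\omega_m(\hat\rho)\le a^{1/2}\omega_m$. The condition on $\gamma$ is equivalent to $\eta/4\ge1/(2s+2)$, so (\ref{dir}) gives $Q^{1/s}\|\hat p_0-p_0\|_n^\eta\lesssim\xi$. Therefore, if $K_*=\lfloor Q^{1/s}/(b_0\xi)\rfloor$ with $b_0$ a large enough constant, every $1\le m\le K_*$ satisfies
\[
m\le K,\qquad m\le K(\hat\rho),\qquad m\|p_0-\hat p_0\|_n^\eta\le1 .
\]
For such $m$, the choice $p=p_0$ is allowed in $S_n(\hat\vt)$.

Let $h\in\cH$ vanish outside $I$. Since $\hat\La(p_0)=\la+k(\la)$, we have
\[
h(p_0)\chi_m(\la)=h^*(p_0)\chi_m\{\hat\La(p_0)\},\qquad h^*=h\,\chi_{-m}(k\circ\La),
\]
and $\|h^*\|_L\lesssim1+m\zeta^{1/2}$ by (\ref{interp}). The bound on $S_n(\hat\vt)$ and the definition of $\xi$ now give
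\[
|E[\tau\Delta_jh(p_0)\chi_m(\la)]|\lesssim\xi^2\omega_m(1+m\zeta^{1/2})\,n^{-1/2}.
\]
Apply (\ref{lin}) with $w=w_j\chi_m$. Its right-hand side is $\lesssim\xi n^{-1/2}$, so $|\int w_j\chi_me_j|$ obeys the bound just displayed. Since $|\chi_m(\rho)-1|\ge4\langle m\rho\rangle$, equations (\ref{key}) and (\ref{div}) yield
\begin{equation}
|c_m|\lesssim\xi^2(1+Q^{1/s}\zeta^{1/2})\,Q^{-1}\omega_m^{-3},\qquad1\le m\le K_*.\label{coef}
\end{equation}

The real periodic function $k^\circ(u)=\sum_{l\in\mathbb Z}(w_1k)(u+l)$ has $s$ bounded derivatives and satisfies $\int_0^1k^\circ\chi_m=c_m$. By Parseval's identity, (\ref{sum}) and (\ref{coef}),
\[
\int_J|k^\circ-c_0|\lesssim\xi^2(1+Q^{1/s}\zeta^{1/2})/Q+(K_*+1)^{-s}.
\]
For $u\in J$, the difference $k^\circ(u)-k(u)$ is a convex combination of differences $k(u+l)-k(u)$ with $u+l\in J$. Up to sign, each of these is a sum of at most $M$ values of $e_2$ at points of $(u+\mathbb Z)\cap J$. Thus $\int_J|k^\circ-k|\lesssim\xi/Q$ by (\ref{interp}). As $Q^{1/s-1}\le Q^{-1/2}$, we arrive at
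\[
\zeta\lesssim\xi^2(\zeta/Q)^{1/2}+\xi^s/Q .
\]
Hence $\zeta\lesssim(\xi^4+\xi^s)/Q$, and taking expectations proves (b).

\paragraph{Part (c).}
At an interior structure, $p_1$ can be replaced by a nearby function $\tilde p_1$ as follows. Among compliers with covariates $v$, add $\{\tilde p_1(v)-p_1(v)\}/4$ to each of the four cells with $Y_2^{(0)}=1$, and subtract it from the other four. This leaves $p_0$, $p_2$, $\tau$ and $g$ unchanged. The likelihood ratio of one observation is
\begin{equation}
1+(\tilde p_1-p_1)B,\label{lr}
\end{equation}
where $B$ is a function of the observation that does not depend on $\tilde p_1$, with $|B|\le M$ and $E(B\mid V)=0$. If $\sup|\tilde p_1-p_1|$ is a small enough multiple of $n^{-1/2}$, the two sample laws are within $1/2$ in total variation. By Le Cam's two-point argument, any estimator then errs by at least half the distance between the two parameters, with probability at least $1/4$ under one of them.

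Let $m$ attain the minimum defining $Q$. For a small constant $c>0$, keep $p_0$ and $\rho$ and take
\[
\tilde\La=\La+(c/Q)\sin(2\pi m\La).
\]
Since $m^s\le Q$, conditions B3 and B4 continue to hold. We have $\tilde p_2=p_2$ and
\[
|\tilde p_1-p_1|\lesssim c\langle m\rho\rangle/Q\le cn^{-1/2}.
\]
On the other hand, $d(\tilde\La,\La)\gtrsim c/Q$, because $J$ contains $[0,1]$. This proves the first statement. For the second, keep $p_0$ and $\La$ and take $\tilde\rho=\rho+cn^{-1/2}$. \hfill$\Box$

\subsection*{A3: Proof of Theorem \ref{t3}}

\begin{lemma}\label{l2}
Fix a structure in $\cM$ with irrational $\rho$. Let $\tilde\vt$ be a sequence of candidates, random or not, such that $\Gamma(\tilde\vt)=O_p(n^{-1/2})$ and $E[\Delta_0^2]=o_p(n^{-1/2})$. Then, in probability, $\tilde\rho\to\rho$, $\tilde\phi_j\to\phi_j$ in $C^1(I)$, and $\tilde\La\to\La$ in $C^2$ on $\bigcup_j\phi_j(I)$. Furthermore,
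\begin{equation}
\rho-\tilde\rho=\sum_jE[\tau h_j(p_0)\Delta_j]+o_p(n^{-1/2}).\label{exp}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{weak}), $\tilde\rho\to\rho$ and $e_j\to0$ weakly on $J$. Since $s\ge3$, the functions $k$ form a relatively compact set in $C^2$ on bounded intervals. Any limit along a subsequence has $e_1=e_2=0$ on $J$ and $k(0)=0$. By the proof of Theorem \ref{t1}(b), it vanishes on $\bigcup_j(J+\theta_j)$. This gives the stated convergence.

Now use (\ref{key}) with $m=0$, and (\ref{lin}) with $w=w_1$ and $w=w_2$. Replacing $\tilde\La'$ by $\La'$ in the linear terms changes the test functions by $o_p(1)$ in $\|\cdot\|_L$, and so costs $o_p(1)\Gamma(\tilde\vt)$. For the remainder, put $f=|\bar w_1|+|\bar w_2|$ and write
\[
E[\tau f(p_0)\Delta_j^2]=E\big[\tau\Delta_j\,\{f(\phi_j-\tilde\phi_j)\}(p_0)\big]+E\big[\tau f(p_0)\Delta_j\{\tilde\phi_j(p_0)-\tilde\phi_j(\tilde p_0)\}\big].
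\]
The first term is $o_p(1)\Gamma(\tilde\vt)$, because the product $f\cdot(\phi_j-\tilde\phi_j)$ tends to 0 in $\|\cdot\|_L$. The second is $O_p(n^{-1/4})\,o_p(n^{-1/4})$ by the Cauchy--Schwarz inequality and (\ref{ltwo}).
\end{proof}

\paragraph{Part (a).}
We first check that $\hat\vt$ satisfies the conditions of Lemma \ref{l2}. The first is (\ref{gam}). The second term of (\ref{crit}), with $p=p_0$, gives $\Pn[R_0(\hat\vt)\Delta_0]=o_p(n^{-1/2})$. The function $R_0(\hat\vt)\Delta_0$ lies in a fixed Donsker class and tends to 0 in $L^2$, so $\Gn[R_0(\hat\vt)\Delta_0]=o_p(1)$. Hence $E[\tau\Delta_0^2]=o_p(n^{-1/2})$.

By (\ref{moment}) and the consistency of $\hat p_0$, the criterion defining $\hat g$ tends to 0 at the true $g$. Thus $\hat g\to g$ weakly and, by the Arzel\`a--Ascoli theorem, in $C^1(I)$. Together with Lemma \ref{l2}, this gives $\|\hat h_j-h_j\|_L=o_p(1)$.

Consequently $\hat\varphi$ lies in a fixed bounded Donsker class with probability tending to one, and $\hat\varphi\to\varphi$ in $L^2$. It follows that $\Pn\hat\varphi^2\to E\varphi^2$ and
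\[
\Pn\hat\varphi=\Pn\varphi+\sum_jE[\tau\hat h_j(\hat p_0)\Delta_j]+o_p(n^{-1/2}).
\]
In the sum, replacing $\hat h_j(\hat p_0)$ by $\hat h_j(p_0)$ costs $o_p(n^{-1/2})$ by the Cauchy--Schwarz inequality. Replacing $\hat h_j$ by $h_j$ then costs $o_p(1)\Gamma(\hat\vt)$. By (\ref{exp}), the sum equals $\rho-\hat\rho+o_p(n^{-1/2})$, which proves the expansion.

For regularity, let $P_n$ have score $\dot\ell$ and parameters $\vt_n$, with ratio $\rho_n$. Then $\sqrt n(dP_n-dP)\to\dot\ell\,dP$ in $L^1$. Hence
\begin{equation}
\sqrt n\int f_n\,(dP_n-dP)\to E[f\dot\ell]\label{dqm}
\end{equation}
whenever the $f_n$ are uniformly bounded and tend to $f$ in $L^2(P)$. Under $P_n$, each $R_j(\vt_n)$ has mean zero given $V$. Therefore $\Gamma(\vt_n)=O(n^{-1/2})$, and the risks converge in $L^2(P)$ by (\ref{ltwo}). Taking $f_n=R_0(\vt_n)\Delta_0$ in (\ref{dqm}) gives $E[\Delta_0^2]=o(n^{-1/2})$, so Lemma \ref{l2} applies to $\vt_n$. Taking $f_n=\sum_jh_j(p_0)R_j(\vt_n)$ and using (\ref{exp}) gives $\sqrt n(\rho_n-\rho)\to E[\varphi\dot\ell]$. By Le Cam's third lemma, $\sqrt n(\hat\rho_c-\rho_n)$ converges in law to $N(0,E\varphi^2)$ under $P_n$.

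\paragraph{Part (b).}
Let $q$ be the denominator of $\rho$. For small $|\epsilon|$, define
\[
\psi_\epsilon(u)=\int_0^u\frac{\sqrt{1-\epsilon^2}}{1+\epsilon\cos(2\pi qt)}\,dt .
\]
Then $\psi_\epsilon(u+1/q)=\psi_\epsilon(u)+1/q$, so the link $\psi_\epsilon\circ\La$ gives the same three risks as $\La$. Keep this link and $p_0$, and move the ratio to $\rho+\sqrt{(1-\epsilon^2)/n}$. For small $|\epsilon|$ and large $n$, the construction leading to (\ref{lr}) gives a structure in $\cM$, with
\[
\tilde p_1-p_1=\frac{1+\epsilon\cos(2\pi q\la)}{\sqrt n\,\La'(p_1)}+O(1/n).
\]
Its score is $\dot\ell_1+\epsilon\dot\ell_2$, where $\dot\ell_1=B/\La'(p_1)$ and $\dot\ell_2=\dot\ell_1\cos(2\pi q\la)$.

Suppose that $\rho_n^*$ is a regular estimator. Under $P$, along a subsequence,
\[
\sqrt n\,(\rho_n^*-\rho,\ \Pn\dot\ell_1,\ \Pn\dot\ell_2)\stackrel{d}{\to}(N_0,N_1,N_2),
\]
where $(N_1,N_2)$ is centred Gaussian. Regularity and Le Cam's third lemma imply that, for all real $y$ and small $|\epsilon|$,
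\[
E\exp\{iyN_0+N_1+\epsilon N_2-\tfrac12{\rm var}(N_1+\epsilon N_2)\}=\exp\big(iy\sqrt{1-\epsilon^2}\big)\,E\exp(iyN_0).
\]
Choose $y\ne0$ with $E\exp(iyN_0)\ne0$. The left-hand side extends to an entire function of $\epsilon$, so equality holds throughout $(-1,1)$. The derivative of the right-hand side is unbounded as $\epsilon\to1$, which is a contradiction. \hfill$\Box$

\end{document}
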